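# Gated Q-learning with Replay: The Price of Partial Off-Policy Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated Q-learning preserves a fraction $\kappa=\lambda\chi$ of the eligibility trace after a non-greedy action, and has been proposed for agents that use experience replay. We determine the worst-case cost of this choice when an agent replays its own history. We study tabular episodic problems of horizon $H$ with exploring starts, annealed Boltzmann exploration, sufficiently large polynomial-size batches, and a complete refit after each batch. Every gate then converges to the optimal values with high probability. However, fixed $\lambda$ and $\chi$ give polynomial worst-case complexity if and only if $\kappa=0$ (Watkins' return) or $\kappa=1$ (the Monte Carlo return). Every value in between needs $\exp(\tilde\Theta(H))$ batches. More precisely, the complexity is $\exp(\tilde\Theta(\kappa H))$ for $\kappa\le1/2$, and $\exp(\tilde\Theta(H/n))$ for uncorrected $n$-step returns with $n\ge2$, up to polynomial factors. Up to logarithmic factors, Peng's Q($\lambda$) is efficient exactly when $\lambda\lesssim1/H$ or $1-\lambda\lesssim1/H^2$.

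## Contributions

All results concern the tabular, episodic, exploring-starts setting of Section 3.

1. We prove that partially biased returns can need a nearly linear number of buffer turnovers, for any replay weights. With uniform replay, this is $\exp(\Omega(H/\log H))$ batches.
   **Context:** Kumar et al. (2020) prove an exponential lower bound for Q-learning using function approximation and $2^H$ states. Our example is deterministic and has $H$ states.

2. We prove upper bounds with matching exponents, up to logarithmic factors, for Gated Q($\lambda$) with $\kappa$ bounded away from $1$ and for $n$-step returns.
   **Context:** Kozuno et al. (2021) and Daley (2026) evaluate each target under one Markov behavior policy. A replay buffer mixes trajectories from many policies.

3. We locate both efficient ranges of Peng's Q($\lambda$), up to logarithmic factors.
   **Context:** The case $\lambda=1$ is essentially the experts algorithm of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019).

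## 1 Introduction

Many off-policy agents learn from multistep returns that are not corrected for the actions in their replay buffer. Such returns often work well (Hessel et al., 2018; Daley & Amato, 2019), and they help agents benefit from large buffers (Fedus et al., 2020). Gated Q-learning (Daley, 2026) makes the amount of correction adjustable. Its gate $\chi$ interpolates between Watkins' Q($\lambda$), which cuts traces at non-greedy actions, and Peng's Q($\lambda$), which does not. Daley hypothesizes that an intermediate gate is best, supports this with a random-walk experiment, and identifies replay agents as a promising application.

The available theory describes a trade-off between contraction rate and fixed-point bias under a given behavior policy (Rowland et al., 2020; Daley, 2026). An agent that collects its own data might hope to escape this trade-off, because its data improve as it learns. Kozuno et al. (2021) confirm this for Peng's Q($\lambda$) when a single Markov behavior policy tracks the greedy policy with step size at least $1-\lambda$. A replay buffer behaves differently. It holds whole trajectories from old policies, and the newest policy may account for very little of it.

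We ask how long the bias takes to disappear under replay. We use a favorable setting: values are tabular, every state-action pair is sampled in every batch, and the values are refitted completely after each batch. With uniform replay and annealed Boltzmann exploration, the worst case reverses the usual preference for intermediate settings. Take $\lambda=1$, the value selected by Daley's experiment. Both $\chi=0$ and $\chi=1$ learn every horizon-$H$ problem from polynomially many episodes. **Every fixed $\chi\in(0,1)$ needs $\exp(\Omega(H/\log H))$ episodes on a deterministic chain.** The same lower bound holds for Peng's Q($\lambda$) with fixed $\lambda\in(0,1)$ and for $n$-step returns with fixed $n\ge2$.

The cause is an interaction between stale actions and bootstrapping. Each bootstrap replaces the rest of a trajectory by an average over the whole buffer. A distant reward must therefore survive a new encounter with old mistakes after every trace cut. Watkins' return is protected because it never follows an action that is currently non-greedy. The Monte Carlo return is protected because it never bootstraps.

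Related slowdowns are known when Q-learning averages outdated *targets* with step size $1/k$ (Szepesvári, 1997; Even-Dar & Mansour, 2003). Here every target is recomputed, and only the actions are old. Monte Carlo control can also fail under nonuniform update frequencies (Chen, 2026; Oliviers & Vinnicombe, 2026). Our separation holds with uniform frequencies.

## 2 Background

We consider a finite, undiscounted Markov decision process (MDP) with state set $\mathcal S$ and at most $A\ge2$ actions per state. Every episode ends within $H\ge2$ steps. Rewards $r(s,a)$ are nonnegative, and they total at most $1$ on every possible trajectory. The optimal values are $q_*$ and $v_*$.

For an estimate $Q$, let $V(s)=\max_aQ(s,a)$, with $V=0$ at termination. Let $\pi(s)$ be the greedy action, with ties broken in a fixed order. The Gated Q($\lambda$) return is

$$
G_t=R_{t+1}+(1-\lambda_{t+1})V(S_{t+1})+\lambda_{t+1}G_{t+1},
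\qquad
\lambda_t=\lambda(S_t,A_t)=\begin{cases}\lambda&\text{if }A_t=\pi(S_t),\\ \kappa&\text{otherwise,}\end{cases}
$$

where $\lambda,\chi\in[0,1]$ and $\kappa:=\lambda\chi$. Setting $\chi=0$ gives Watkins' (1989) return. Setting $\chi=1$ gives Peng's return (Peng & Williams, 1996), and $\kappa=1$ gives the Monte Carlo return.

An equivalent description will be useful. At each time $t\ge1$, cut the trace with probability $1-\lambda_t$. Let $\nu$ be the time of the first cut or of termination. Then $G_0$ is the expectation, over the cuts, of

$$R_1+\dots+R_\nu+V(S_\nu).$$

We may also force a cut at time $n$. The uncorrected $n$-step return has finite $n$ and $\lambda=\chi=1$. The names Gated Q($\lambda$) and Peng's Q($\lambda$) always refer to $n=\infty$.

For a Markov policy $b$, let $(\mathcal T_bQ)(s,a)$ be the expected return after taking $a$ in $s$ and then following $b$. Both the gate and the bootstrap values are computed from $Q$.

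## 3 Replayed Q($\lambda$)

We study the following agent.

> **Algorithm 1.** Set $Q_0=0$. In each round $k=1,2,\dots$:
>
> 1. Choose a behavior policy $b_k$ from $Q_{k-1}$.
> 2. From every pair $(s,a)$, collect $N$ independent episodes that continue with $b_k$. Let $(\hat{\mathcal T}_kQ)(s,a)$ denote their average return under an estimate $Q$.
> 3. For replay weights $w_{k,j}\ge0$ with $\sum_{j\le k}w_{k,j}=1$, solve
> $$Q_k=\sum_{j\le k}w_{k,j}\hat{\mathcal T}_jQ_k .$$

A return depends on $Q_k$ only at later states. Backward induction therefore gives a unique solution, even though the gate is discontinuous. Each value is an average of total rewards of possible trajectories, so $0\le Q_k\le1$.

Sampling affects our analysis only through the *fit error*

$$\xi_k:=\Big\|Q_k-\sum_{j\le k}w_{k,j}\mathcal T_{b_j}Q_k\Big\|_\infty .$$

It is zero with exact expectations, and also when the MDP and the behavior policies are deterministic.

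The **standard agent** uses uniform replay and Boltzmann exploration:

$$w_{k,j}=1/k,\qquad b_{k+1}(a|s)\propto\exp\big(Q_k(s,a)/\tau_k\big),\qquad \tau_k=k^{-1/5},\quad\tau_0=1 .$$

This schedule keeps sampling noise well below the temperature. We do not optimize polynomial factors, and $C$ always denotes an absolute constant.

**Lemma 1.** *Let $\delta\in(0,1)$. If $N\ge CH^2|\mathcal S|\ln(|\mathcal S|AH/\delta)$, then with probability at least $1-\delta$ the standard agent satisfies*

$$\xi_k\le\frac{\tau_k^2}{8H}\qquad\text{for all }k\ge1.\tag{1}$$

*Proof.* See Appendix A.1. ∎

## 4 Analysis

### 4.1 Lower Bound

Our hard instance is a chain with decoy rewards, similar to one that Coquelin & Munos (2007) used for tree search. Its states are $s_1,\dots,s_H$.

- In $s_h$, the action *stop* pays $r_h=h/(2H)$ and ends the episode. It comes first in the tie-breaking order.
- Two identical *go* actions pay nothing and lead to $s_{h-1}$. In $s_1$, they instead pay $1$ and end the episode.

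Going is always optimal, and stopping in $s_H$ loses $1/2$.

We measure time by how often the buffer is renewed. Define the *turnover times* by $k_0=1$ and

$$k_{i+1}=\min\Big\{k>k_i:\ \sum_{j\le k_i}w_{k,j}<\tfrac12\Big\},$$

with $\min\emptyset=\infty$. Uniform replay has $k_i=2^{i+1}-1$.

**Theorem 1.** *Let $\kappa>0$ and $2\le n\le\infty$. Run Algorithm 1 on the chain with any replay weights, and suppose $\xi_k\le1/(8H)$ for all $k$. Assume one of the following.*

*(a) Each $b_k$ makes the greedy action of $Q_{k-1}$ at least as likely as any other action. Set $\ell=\min\{n,\,1/(1-\lambda)\}$.*

*(b) The policy $b_1$ is uniform, and each $b_{k+1}$ is a Boltzmann policy for $Q_k$ with temperature at least $2\xi_k$. Set $\ell=\min\{n,\,4/(1-\kappa)\}$.*

*Suppose $\ell<\infty$, and let*

$$L=\Big\lceil\frac{8\ell}{\kappa}\ln(8H)\Big\rceil+1 .$$

*Then for all $1\le k<k_{\lceil H/L\rceil-1}$, the greedy policy stops in $s_H$ and $\|Q_k-q_*\|_\infty>1/2$. With uniform replay, this covers all $k<2^{H/L}-1$.*

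*Proof.* See Appendix A.2. The news of the large reward advances by at most $L$ states per turnover. ∎

Case (a) includes greedy, $\epsilon$-greedy and Boltzmann behavior with any schedule. Case (b) also handles $\lambda=1$ with $n=\infty$, and it covers the standard agent under (1). Larger batches do not help, since the theorem allows $\xi_k=0$. For a sliding window of $m$ batches, each turnover takes more than $m/2$ rounds once the window is full.

Practical agents replay from every position in an episode. The slowdown survives this change.

**Corollary 1.** *In case (a), let the behavior be greedy. Suppose that $Q_k(s,a)$ is instead fitted to all stored episode suffixes that begin with $(s,a)$, weighted equally. Then the conclusion of Theorem 1 holds for all $1\le k<(1+\frac1{2L})^{H/L-1}$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Upper Bound for Every Gate

We next show that the bias does vanish, and that Theorem 1 gives the right exponent when $\kappa$ is bounded away from $1$.

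**Theorem 2.** *Under (1), the standard agent with Gated Q($\lambda$) satisfies, in every MDP and every round $k\ge1$,*

$$\|Q_k-q_*\|_\infty\le13H^2\ln A\cdot\exp\!\big(28\,\kappa H\,(2+\ln(1+H))\big)\,k^{-1/5}.$$

*Proof.* See Appendix A.3. ∎

The bound depends on $\lambda$ only through $\kappa$, which is not obvious for mixed data. By preserving traces at greedy actions, the gate favors the past policies that agree with the current one. This selection can influence a return over the whole remaining horizon. An averaging lemma (Lemma 2) shows that it enlarges the bias by only a logarithmic factor.

### 4.3 Long Traces

Theorem 2 is weak near the Monte Carlo return. In that regime, we use the no-regret property of Boltzmann exploration instead.

**Theorem 3.** *Under (1), the standard agent satisfies the following in every MDP and every round $k\ge1$.*

*(a) With Peng's Q($\lambda$),*
$$\|Q_k-q_*\|_\infty\le CH^4\ln A\cdot\exp\!\big(17\sqrt{1-\lambda}\,H\big)\,k^{-1/5}.$$

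*(b) With uncorrected $n$-step returns,*
$$\|Q_k-q_*\|_\infty\le CH^2\ln A\cdot(96H^2)^{\lceil H/n\rceil}\,k^{-1/5}.$$

*Proof.* See Appendix A.4. The main task is to control how refitting changes the returns of old episodes. ∎

A $\lambda$-return is often compared with an $n$-step return of length $n=1/(1-\lambda)$. This comparison suggests replacing $\sqrt{1-\lambda}$ by $1-\lambda$ in part (a). The next theorem shows that the resulting bound would be false.

**Theorem 4.** *Let $H$ be sufficiently large, let $0<1-\lambda\le H^{-2/3}$, and let*

$$B=\Big\lfloor\tfrac1{23}\big((1-\lambda)H^2\big)^{1/3}\Big\rfloor .$$

*There is an MDP with horizon at most $H$, at most $H$ states and at most three actions in which, under (1), the standard agent with Peng's Q($\lambda$) has $\|Q_k-q_*\|_\infty>1/2$ for all $1\le k<2^B$.*

*Proof.* See Appendix A.5. ∎

For example, $\lambda=1-1/H$ can need $\exp(\Omega(H^{1/3}))$ rounds, whereas $n=\lceil H/10\rceil$ always needs only polynomially many.

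### 4.4 The Price of Off-Policy Bias

We now combine the bounds. Run the standard agent with any batch size allowed by Lemma 1 for $\delta=1/4$. Let $K_*$ be the least $K$ such that, in every MDP with horizon at most $H$ and at most three actions,

$$\Pr\big(\|Q_k-q_*\|_\infty\le1/4\ \text{ for all }k\ge K\big)\ge3/4 .$$

**Corollary 2.** *The following bounds hold, with the lower bounds understood up to an additive constant.*

| Return | Lower bound on $\ln K_*$ | Upper bound on $\ln K_*$ |
|---|---|---|
| Gated Q($\lambda$) | $\Omega\big(\kappa(1-\kappa)H/\ln H\big)$ | $O\big((1+\kappa H)\ln H\big)$ |
| Uncorrected $n$-step, $n\ge2$ | $\Omega\big(H/(n\ln H)\big)$ | $O\big(\lceil H/n\rceil\ln H\big)$ |
| Peng's Q($\lambda$), $1-\lambda\le H^{-2/3}$ | $\Omega\big(((1-\lambda)H^2)^{1/3}\big)$ | $O\big(\sqrt{1-\lambda}\,H+\ln H\big)$ |

*In particular:*

1. *For fixed $\lambda$ and $\chi$, Gated Q($\lambda$) has polynomial $K_*$ if and only if $\kappa\in\{0,1\}$. Otherwise, $\ln K_*$ lies between $\Omega(H/\ln H)$ and $O(H\ln H)$.*
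2. *Peng's Q($\lambda$) has polynomial $K_*$ if $\lambda=O(1/H)$ or $1-\lambda=O(\ln^2H/H^2)$. It has superpolynomial $K_*$ if $\lambda=\omega(\ln^2H/H)$ and $1-\lambda=\omega(\ln^3H/H^2)$.*

*Proof.* Lemma 1 supplies (1). The lower bounds are Theorems 1(b) and 4, and the upper bounds are Theorems 2 and 3. For the last claim, use the first row when $1-\lambda>H^{-2/3}$ and the third row otherwise. ∎

The upper bounds are also polynomial in the inverse accuracy. Each round uses at most $|\mathcal S|AN$ episodes, so the smallest allowed $N$ gives polynomial sample complexity in all the efficient cases.

### 4.5 Bootstrapping Within a Batch

The slowdown requires bootstrapping across batches. To see this, modify the standard agent as follows. Fit each batch separately by solving $q_j=\hat{\mathcal T}_jq_j$, and set $Q_k=\frac1k\sum_{j\le k}q_j$. This resembles conditioning a value function on the age of its data (Foerster et al., 2017).

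**Proposition 1.** *Consider the modified agent with Gated Q($\lambda$), for any $\lambda$ and $\chi$. If $\|q_j-\mathcal T_{b_j}q_j\|_\infty\le\sigma$ for all $j\le k$, then*

$$\|Q_k-q_*\|_\infty\le\kappa H(\ln A+3)\,k^{-1/5}+2H\sigma .$$

*Proof.* See Appendix A.6. ∎

Each batch still carries the full off-policy bias of its gate, but the cost is now linear in $\kappa H$. In exchange, the sampling term $2H\sigma$ in this bound no longer shrinks with $k$.

## 5 Conclusion

For a tabular agent with exploring starts, uniform replay and annealed Boltzmann exploration, partial off-policy bias has a worst-case cost that neither Watkins' return nor the Monte Carlo return has. The contraction rate and fixed point do not reveal this cost. It comes from the time needed to outweigh old actions, which the agent pays repeatedly along the horizon.

Our results have several limitations. They are worst-case statements with unoptimized constants, and they do not conflict with Daley's experiment, which has fixed behavior and no replay. The upper bounds assume that each episode is replayed only from its first pair. Two gaps also remain as $\kappa\to1$. For Peng's Q($\lambda$), we locate the efficient range but not the exact exponent just outside it. For $\chi<1$, we have no counterpart of Theorem 3, because a change of greedy action changes old returns discontinuously.

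## A Proofs

The *depth* of a state is the largest number of steps that can remain from it. Depth strictly decreases along transitions. Let $\|f\|_h$ be the maximum of $|f|$ over states, or pairs, of depth at most $h$. All functions vanish at termination. We write

$$(Pv)(s,a)=\mathbb E[v(S_1)\mid s,a],\qquad \langle b,q\rangle(s)=\sum_ab(a|s)q(s,a).$$

We repeatedly use

$$\tau_{k-1}\le2\tau_k,\qquad\frac1k\sum_{j=1}^k\tau_j\le2\tau_k .$$

A Boltzmann policy $b$ at temperature $\tau$ maximizes $\langle b,Q\rangle$ plus $\tau$ times its entropy. Hence

$$0\le V-\langle b,Q\rangle\le\tau\ln A.\tag{2}$$

### A.1 Proof of Lemma 1

Fix $k$ and put $\varepsilon=\tau_k^2/(8H)$. First fix a starting pair, a deterministic policy $\pi$ defining the gate, and a vector $V\in[0,1]^{\mathcal S}$. The corresponding returns lie in $[0,2]$, and their deviations from their conditional means are $Nk$ martingale differences. By the Azuma–Hoeffding inequality, the average deviation exceeds $\varepsilon/2$ in absolute value with probability at most $2\exp(-Nk\varepsilon^2/8)$.

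Returns are $1$-Lipschitz in $V$, and $[0,1]^{\mathcal S}$ has an $\varepsilon/4$-net of size at most $(3/\varepsilon)^{|\mathcal S|}$. A union bound over pairs, policies and net points gives

$$\Pr(\xi_k>\varepsilon)\le2|\mathcal S|A\,\big(24AHk^{2/5}\big)^{|\mathcal S|}\exp\!\Big(-\frac{Nk^{1/5}}{512H^2}\Big).$$

Since $\ln k\le5k^{1/5}$, this is at most $\delta/(2k^2)$ when $C$ is large enough. Summing over $k$ completes the proof. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Put $\xi=1/(8H)$, so that $r_h-r_{h-1}=4\xi$. Also put $x=\kappa/(7\ell)$ and $\theta=1/(1+x)$.

**Step 1: returns are short.** Consider a return that starts with a go action and follows some $b_j$. Let $T\ge1$ count the go actions taken before time $\nu$. Always $T\le n$.

In case (a), each further go action is included with conditional probability at most $\lambda$. In case (b), the two go actions have equal expected returns, so their fitted values differ by at most twice the fit error. Each thus receives at least $1/(1+e)\ge1/4$ of their combined probability. At most one is greedy in the current fit. The conditional probability is therefore at most $(3\lambda+\kappa)/4\le1-(1-\kappa)/4$.

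In both cases, either $T\le\ell$, or $\Pr(T>t)\le(1-1/\ell)^t$ for all $t$. Either alternative gives

$$\mathbb E(1+x)^T=1+x\sum_{t\ge0}(1+x)^t\Pr(T>t)\le\frac1{1-x\ell}\le1+\frac\kappa6.\tag{3}$$

**Step 2: old batches block the reward.** Fix a round $k$ and an integer $m\ge0$. Suppose that batches of total weight at least $1/2$ satisfy

$$b_j(\text{stop}\mid s_h)\ge1/3\qquad\text{for all }h>m.\tag{4}$$

In this step only, represent the final reward by $V_k(s_0)=1$, and put $r_0=0$. We prove by induction on $h$ that

$$V_k(s_h)\le r_h+\xi+\theta^{h-m-1}.\tag{5}$$

For $h\le m+1$, the last term is at least $1$, so (5) holds.

Let $h\ge m+2$, and consider a return from a go action in $s_h$. If it ends with a stop reward, its value is at most $r_{h-1}$. Otherwise, its value is

$$V_k(s_{h-T})\le r_{h-1}+\xi+\theta^{h-m-1}(1+x)^T.$$

Draw the batch according to its replay weight. By (4), the return includes a stop in $s_{h-1}$ with probability at least $\frac12\cdot\frac13\cdot\kappa$. Together with (3), this gives

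$$\mathbb E\big[(1+x)^T\,\mathbf 1\{\text{no stop reward}\}\big]\le1 .$$

After adding the fit error, we obtain

$$Q_k(s_h,\text{go})\le r_h-2\xi+\theta^{h-m-1}.$$

Since $|Q_k(s_h,\text{stop})-r_h|\le\xi$, this proves (5).

Because $x\le1/7$, we have $\ln(1+x)\ge\kappa/(8\ell)$, and so $\theta^L<\xi$. Consequently,

$$Q_k(s_h,\text{go})<r_h-\xi\le Q_k(s_h,\text{stop})\qquad\text{for all }h>m+L.\tag{6}$$

**Step 3: counting turnovers.** We claim that every batch $j\le k_i$ satisfies (4) with $m=iL$. This holds for $i=0$ by the choice of $b_1$.

Suppose it holds for $i$. In every round $k<k_{i+1}$, those batches have weight at least $1/2$. By (6), stop is the unique greedy action for $h>(i+1)L$. It is then the most likely of the three actions under $b_{k+1}$, which proves the claim for $i+1$.

This argument also shows that (6) holds at $h=H$ whenever $1\le k<k_i$ and $iL<H$. In those rounds, the greedy policy stops and $Q_k(s_H,\text{go})<1/2$, while $q_*(s_H,\text{go})=1$. Taking $i=\lceil H/L\rceil-1$ proves the theorem. ∎

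**Proof of Corollary 1.** Everything is deterministic, so each suffix equals the episode started from its first pair in the same round. The fit is therefore exact, with replay weights that depend on the pair. Step 2 remains valid if the batches satisfying (4) have weight at least $1/2$ at each go pair with $h\ge m+2$.

Redefine $k_{i+1}=k_i+\lfloor k_i/(2L)\rfloor+1$, and let $m=iL$. We repeat Step 3, now also using induction on $k<k_{i+1}$. Every batch $j\in(k_i,k]$ stops above $m+L$. It thus contributes at most $2LN$ suffixes to any go pair with $h\ge m+2$. Each earlier batch contributes at least $N$. Since $2L(k-k_i)\le k_i$, the required weight is at least $1/2$.

The corollary follows from $k_i\ge(1+\frac1{2L})^i$. ∎

### A.3 Proof of Theorem 2

We first bound the total movement in an averaging process, a type of quantity studied by Chazelle (2011). A bar denotes the mean of a vector's coordinates, and products of vectors are coordinatewise.

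**Lemma 2.** *Let $c_1,\dots,c_T\in[0,1]^k$. Suppose $z_1\in\mathbb R^k$ has mean zero and $\max z_1-\min z_1\le1$. Define $z_{t+1}=c_tz_t-\overline{c_tz_t}$. Then $\|z_t\|_\infty\le1$, and every coordinate $j$ satisfies*

$$\sum_{t=1}^T(1-c_t(j))\,|z_t(j)|\le1+\ln(1+T).$$

*Proof.* Each $z_t$ has mean zero, so the coordinates of $c_tz_t$ lie between $\min z_t$ and $\max z_t$. The range therefore never increases, and $\|z_t\|_\infty\le1$.

Let $m_t=-\overline{c_tz_t}$ and $d_t=\overline{z_t^+}=\overline{z_t^-}$. Then $|m_t|\le d_t\le1/2$. If $m_t\ge0$, then

$$z_{t+1}^-=(c_tz_t^--m_t)^+\le(1-m_t)z_t^-,$$

because $z_t^-\le1$. If $m_t<0$, the same argument applies to positive parts. Hence $d_{t+1}\le(1-|m_t|)d_t$.

Put $Z_t=\sum_{u<t}|m_u|$. We have shown that $|m_t|\le d_t\le e^{-Z_t}/2$. It follows that

$$e^{Z_{t+1}}-e^{Z_t}\le2|m_t|e^{Z_t}\le1,$$

and so $Z_{T+1}\le\ln(1+T)$. Finally, sum the inequalities

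$$(1-c_t(j))|z_t(j)|\le|z_t(j)|-|z_{t+1}(j)|+|m_t|.\qquad∎$$

**Decomposing the fit.** Fix a round $k$, and let $\pi$ be greedy for $Q_k$. For $j\le k$, define

$$U_j=\mathcal T_{b_j}Q_k,\qquad X_j(s)=\sum_ab_j(a|s)\lambda(s,a)\big(U_j(s,a)-V_k(s)\big),\qquad Y_j=X_j-\bar X,$$

where the bar averages over $j\le k$. The return recursion gives $U_j=r+P(V_k+X_j)$. With $\zeta=Q_k-\bar U$, we have $\|\zeta\|_\infty=\xi_k$ and

$$Q_k=r+P(V_k+\bar X)+\zeta,\qquad U_j=Q_k+PY_j-\zeta.\tag{7}$$

Let $E(h)\in[1,\infty]$ be the least number such that

$$\|Q_k-q_*\|_h\le E(h)\tau_k\quad\text{and}\quad\|Y_j\|_{h-1}\le E(h)\tau_j$$

for all rounds $k\ge0$ and all $1\le j\le k$. It is nondecreasing in $h$.

Put $c_j(s)=\lambda b_j(\pi(s)|s)$, and define $F_j$ by

$$X_j(s)=c_j(s)\,(PY_j)(s,\pi(s))+F_j(s).\tag{8}$$

By (7), $F_j(s)$ is within $\xi_k$ of

$$\kappa\sum_{a\ne\pi(s)}b_j(a|s)\big[(PY_j)(s,a)+Q_k(s,a)-V_k(s)\big].$$

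The non-greedy actions have total probability at most $1-c_j(s)$. At depth at most $h$,

$$0\le V_k(s)-Q_k(s,a)\le V_{j-1}(s)-Q_{j-1}(s,a)+2\|Q_k-Q_{j-1}\|_h,$$

and $\|Q_k-Q_{j-1}\|_h\le3E(h)\tau_j$. Applying (2) to $b_j$ yields

$$|F_j(s)|\le\tau_j\big[7\kappa(1-c_j(s))E(h)+3\ln A\big].\tag{9}$$

**Bounding the mean bias.** Regard $X(s)$, $F(s)$ and $c(s)$ as vectors indexed by $j$. For any vector $z$, equation (8) gives

$$\overline{zX(s)}=\overline{zF(s)}+\mathbb E\big[\overline{z'X(S')}\big],\qquad z'=c(s)z-\overline{c(s)z},$$

where $S'$ is the state after $(s,\pi(s))$. Iterate this identity along a trajectory of $\pi$ from $S_0=s$, starting with the all-ones vector $z_0$. We obtain

$$\bar X(s)=\mathbb E_\pi\sum_{t\ge0}\overline{z_tF(S_t)} .$$

The vector $z_1=c(s)-\overline{c(s)}$ satisfies the hypotheses of Lemma 2. Thus, on every trajectory and for every $j$,

$$\sum_{t\ge0}(1-c_j(S_t))|z_t(j)|\le\Gamma:=2+\ln(1+H).$$

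Substituting (9), and using $|z_t(j)|\le1$ for its last term, gives

$$\|\bar X\|_h\le\tau_k\beta(h),\qquad\beta(h):=14\kappa\Gamma E(h)+6H\ln A .$$

**Closing the recursion.** Equations (7)–(9) now imply

$$\|Q_k-q_*\|_h\le\|Q_k-q_*\|_{h-1}+\|\bar X\|_{h-1}+\xi_k,\qquad\|Y_j\|_h\le\|Y_j\|_{h-1}+2\tau_j\beta(h).$$

Summing over depths gives

$$E(h)\le1+2\sum_{l=1}^{h-1}\beta(l)\le13H^2\ln A+28\kappa\Gamma\sum_{l=1}^{h-1}E(l).$$

By induction, $E(h)\le13H^2\ln A\,(1+28\kappa\Gamma)^{h-1}$, which proves the theorem. ∎

### A.4 Proof of Theorem 3

We need a two-sided version of the usual exponential-weights bound (see Cesa-Bianchi & Lugosi, 2006).

**Lemma 3.** *Let $g_1,g_2,\dots$ be vectors with at most $A$ coordinates and $\|g_j\|_\infty\le M$. Put $x_k=\sum_{j\le k}g_j$. Let $p_1$ be uniform and $p_{k+1}\propto\exp(x_k/(k\tau_k))$. Then*

$$\frac1k\Big|\max_ax_k(a)-\sum_{j\le k}\langle p_j,g_j\rangle\Big|\le(\ln A+3M^2)\tau_k .$$

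*Proof.* Let $\eta_1=1$ and $\eta_{j+1}=j^{-4/5}$, and define $\Phi_j(x)=\eta_j^{-1}\ln\sum_ae^{\eta_jx(a)}$. Jensen's inequality and Hoeffding's lemma give

$$0\le\Phi_j(x_j)-\Phi_j(x_{j-1})-\langle p_j,g_j\rangle\le\eta_jM^2/2 .$$

The value $\Phi_j(x)$ is the maximum over distributions $p$ of $\langle p,x\rangle$ plus $\eta_j^{-1}$ times the entropy of $p$. Hence

$$0\le\Phi_j(x)-\max_ax(a)\le\eta_j^{-1}\ln A,\qquad0\le\Phi_{j+1}-\Phi_j\le(\eta_{j+1}^{-1}-\eta_j^{-1})\ln A .$$

By telescoping, $\sum_{j\le k}[\Phi_j(x_j)-\Phi_j(x_{j-1})]$ is within $\eta_k^{-1}\ln A$ of $\max_ax_k(a)$. The claim follows from $\eta_k^{-1}\le k^{4/5}$ and $\sum_{j\le k}\eta_j\le6k^{1/5}$. ∎

**Removing the sampling error.** Let $\tilde Q_0=0$. For $k\ge1$, let $\tilde Q_k$ solve $\tilde Q_k=\frac1k\sum_{j\le k}\mathcal T_{b_j}\tilde Q_k$ with the realized behavior policies. Since $\chi=1$, each return is $1$-Lipschitz in the values at smaller depths. Backward induction gives

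$$\|Q_k-\tilde Q_k\|_\infty\le H\xi_k\le\tau_k^2/8.\tag{10}$$

The softmax map is $2$-Lipschitz from the maximum norm to the $1$-norm. So $b_{k+1}$ is within $\tau_k/4$, in $1$-norm, of the Boltzmann policy for $\tilde Q_k$. It suffices to prove the theorem for $\tilde Q_k$, and we drop the tildes for the rest of this subsection.

**Effective payoffs.** Define

$$U_{j,k}=\mathcal T_{b_j}Q_k,\qquad g_k=kQ_k-(k-1)Q_{k-1},$$

$$D_k(h)=k\|Q_k-Q_{k-1}\|_h,\qquad\psi_k(h)=k\max_{j\le k}\|U_{j,k}-U_{j,k-1}\|_h .$$

Then $g_k=U_{k,k-1}+\sum_{j\le k}(U_{j,k}-U_{j,k-1})$. Hence

$$\|g_k-U_{k,k-1}\|_h\le\psi_k(h),\qquad D_k(h)=\|g_k-Q_{k-1}\|_h.\tag{11}$$

We have $0\le U_{k,k-1}\le1$ and $\psi_k(h)\le D_k(h-1)$. Induction gives $D_k(h)\le h$ and $\|g_k\|_\infty\le H$.

Put $\rho=5H^2\ln(eA)$. Lemma 3 and (2), together with the policy perturbation above, imply

$$\Big\|V_k-\frac1k\sum_{j\le k}\langle b_j,g_j\rangle\Big\|_\infty\le\rho\tau_k,\qquad0\le V_{k-1}-\langle b_k,Q_{k-1}\rangle\le\frac{\rho\tau_k}{H}.\tag{12}$$

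**Part (a).** Define the regret after refitting by

$$\Delta_k=V_k-\frac1k\sum_{j\le k}\langle b_j,U_{j,k}\rangle .$$

Averaging the return recursion gives

$$Q_k=r+P(V_k-\lambda\Delta_k).\tag{13}$$

Let $\Delta(h)$, $D(h)$ and $\psi(h)$ be the suprema over $k\ge1$ of $\|\Delta_k\|_h/\tau_k$, $D_k(h)/\tau_k$ and $\psi_k(h)/\tau_k$. We derive three inequalities between them. Sums over depths start at $1$.

First, the trace is cut at any given nonterminal step with probability at most $1-\lambda$. Therefore

$$\psi(h)\le(1-\lambda)\sum_{l<h}D(l).\tag{14}$$

Second, the change in $\sum_{j\le k}\langle b_j,U_{j,k}\rangle$ from round $k-1$ to round $k$ is

$$\langle b_k,U_{k,k-1}\rangle+\sum_{j\le k}\langle b_j,U_{j,k}-U_{j,k-1}\rangle .$$

At depth at most $h$, this differs from $\langle b_k,g_k\rangle$ by at most $2\psi_k(h)$. Summing over rounds and applying (12) gives

$$\Delta(h)\le\rho+4\psi(h).\tag{15}$$

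Third, for $k\ge2$, subtracting (13) at round $k-1$ from the return recursion gives

$$U_{k,k-1}-Q_{k-1}=\lambda P\big(\langle b_k,U_{k,k-1}-Q_{k-1}\rangle+\langle b_k,Q_{k-1}\rangle-V_{k-1}+\Delta_{k-1}\big).$$

For $k=1$, the left side is at most $1\le\rho\tau_1$ in absolute value. Unrolling over depths and applying (11) and (12) gives

$$D(h)\le\rho+2\sum_{l<h}\Delta(l)+\psi(h).\tag{16}$$

Combining (14)–(16), we obtain

$$D(h)\le2H\rho+8(1-\lambda)\sum_{l\le h}\sum_{m<l}D(m).$$

Put $x=17\sqrt{1-\lambda}$. We claim that $D(h)\le4H\rho(1+x)^h$. This is immediate for $\lambda=1$. Otherwise it follows by induction, because

$$\sum_{l\le h}\sum_{m<l}(1+x)^m\le\frac{(1+x)^{h+1}}{x^2},\qquad\frac{8(1-\lambda)(1+x)}{x^2}\le\frac{144}{289}<\frac12 .$$

Since $\psi(h)\le D(h-1)$, inequality (15) gives $\Delta(H)\le17H\rho e^{xH}$. Finally, (13) gives $\|Q_k-q_*\|_\infty\le H\Delta(H)\tau_k$.

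**Part (b).** Write $q_b$ and $v_b$ for the values of a policy $b$. Let $E(h)\ge1$ be the least number such that

$$\max\big\{\|Q_k-q_*\|_h,\ \|v_{b_k}-v_*\|_h,\ D_k(h)\big\}\le E(h)\tau_k\qquad\text{for all }k\ge1.$$

Set $E(h)=1$ for $h\le0$. The bound on $Q_k$ holds automatically for $k=0$.

Fix $h$ and put $E'=E(h-n)$. We have

$$U_{j,k}-q_{b_j}=\mathbb E_{b_j}[V_k(S_n)-v_{b_j}(S_n)],\qquad\psi_k(h)\le D_k(h-n).$$

The first expression has $\|\cdot\|_h$-norm at most $E'(\tau_k+\tau_j)$. Together with (11), this gives

$$\Big\|Q_k-\frac1k\sum_{j\le k}q_{b_j}\Big\|_h\le3E'\tau_k,\qquad\|g_k-q_{b_k}\|_h\le4E'\tau_k .$$

By (12), $\|V_k-\frac1k\sum_{j\le k}v_{b_j}\|_h\le(\rho+8E')\tau_k$. Since $q_{b_j}=r+Pv_{b_j}$, it follows that $\|Q_k-r-PV_k\|_h\le(\rho+11E')\tau_k$. Hence

$$\|Q_k-q_*\|_h\le M\tau_k,\qquad M:=H(\rho+11E').$$

Applying (12) again, $\|v_*-\langle b_k,q_*\rangle\|_h\le\rho\tau_k/H+4M\tau_k$. Summing along an episode gives $\|v_{b_k}-v_*\|_h\le5HM\tau_k$. Therefore

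$$D_k(h)\le\|g_k-q_{b_k}\|_h+\|q_{b_k}-q_*\|_h+\|q_*-Q_{k-1}\|_h\le8HM\tau_k .$$

We conclude that $E(h)\le8H^2(\rho+11E(h-n))$, and thus $E(H)\le\rho(96H^2)^{\lceil H/n\rceil}$. ∎

### A.5 Proof of Theorem 4

Assume $B\ge1$, since otherwise there is nothing to prove. Put

$$\mu=1-\lambda,\qquad L=\big\lceil96\sqrt{B/\mu}\,\big\rceil,\qquad x=\frac{\mu L}{96},\qquad\theta=\frac1{1+x},\qquad M=\Big\lceil\frac{4B}{x}\Big\rceil .$$

For large $H$, we have $\mu L\le97\sqrt{\mu B}\le97H^{-1/9}\le1$. Consequently,

$$\mu\le x\le\tfrac1{96},\qquad1-\lambda^L\ge48x,\qquad\theta^M\le e^{-2B}\le\tau_k/4\quad\text{for }k<2^B.\tag{17}$$

**Construction.** A *block* is attached to an existing state $z$, called its input. It has two parts.

- The *corridor* is a path of $L$ single-action states leading to $z$.
- The *ladder* has states $y_0,\dots,y_M$, each with three actions. *Stop* ends the episode. *Shortcut* in $y_m$ enters the corridor with probability $\theta^m$ and otherwise ends the episode. *Go* leads from $y_m$ to $y_{m-1}$, and from $y_0$ into the corridor.

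All these rewards are zero. We join $B$ blocks, taking $y_M$ of each as the input of the next. The first block's input pays $1$ and ends the episode. Every state has optimal value $1$. The number of states and the horizon are at most

$$1+B(L+M+1)\le104B^{3/2}/\sqrt\mu\le H .$$

**Notation.** We use the exact fit $\tilde Q_k$ from (10). Fix a block and a round $k$, and define

$$W_j=\mu\tilde V_k+\lambda\langle b_j,\mathcal T_{b_j}\tilde Q_k\rangle,\qquad Z=\frac1k\sum_{j\le k}W_j(z)\in[0,1].$$

Every corridor state has fitted value $Z$. At the corridor's entrance, $W_j$ therefore equals

$$u_j=\lambda^LW_j(z)+(1-\lambda^L)Z .$$

The numbers $u_j$ have mean $Z$, and each is at least $48xZ$. Also, $\tilde Q_k(y_m,\text{shortcut})=\theta^mZ$.

**Claim.** Let $k_i=2^{i+1}-1$. In block $i$, for all $1\le k<\min\{k_i,2^B\}$ and all $m$,

$$\tilde Q_k(y_m,\text{go})\le\theta^mZ,\qquad\frac1k\sum_{j\le k}W_j(y_m)\le\theta^{m+1}Z.\tag{18}$$

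We use induction on $i$, then on $k$, and then on $m$. The hypotheses give two facts about this block's ladder.

*Every batch $j\le k$ chooses go with probability at most $3/5$.* This is clear for the uniform policy $b_1$. For $j\ge2$, apply (18) and (10) in round $j-1$. They show that go is at most $e^{1/4}<3/2$ times as likely as shortcut.

*Every batch $j\le\min\{k,k_{i-1}\}$ chooses stop with probability at least $1/4$.* Again this is clear for $j=1$. For $j\ge2$, the claim for block $i-1$ gives $Z\le\theta^M$ in round $j-1$. By (10), (17) and (18), all three values of $Q_{j-1}$ then lie in $[0,3\tau_{j-1}/8]$. So stop has probability at least $1/(1+2e^{3/8})>1/4$. These batches form at least half of the buffer, because $k\le2k_{i-1}$.

For the induction on $m$, put $f_j=(1+2x)u_j+3\mu Z$. We carry the additional hypothesis

$$(\mathcal T_{b_j}\tilde Q_k)(y_m,\text{go})\le\theta^m(1+x)f_j\qquad\text{for all }j\le k.\tag{19}$$

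For $m=0$, both (19) and the first inequality of (18) hold, since go enters the corridor.

Suppose they hold for $m$. Then $\tilde V_k(y_m)=\theta^mZ$. Let $p$ and $p'$ be the probabilities of go and stop under $b_j$ in $y_m$. We obtain

$$\theta^{-m}W_j(y_m)\le\mu Z+(1-p-p')u_j+p(1+x)f_j\le f_j-p'u_j .$$

The second inequality uses $p(1+x)\le2/3$ and $p(3+2x)\le2$. It gives (19) for $m+1$. Averaging it over $j$ and applying (17) gives

$$\theta^{-m}\,\frac1k\sum_{j\le k}W_j(y_m)\le(1+2x+3\mu)Z-\tfrac12\cdot\tfrac14\cdot48xZ\le(1-x)Z\le\theta Z .$$

This is the second inequality of (18) for $m$, and also the first for $m+1$. The claim follows.

In the last block, the claim and (10) give $V_k(y_M)\le\theta^M+1/8\le3/8$ for all $1\le k<2^B$. Since $v_*(y_M)=1$, the theorem follows. ∎

### A.6 Proof of Proposition 1

Let $v_j(s)=\max_aq_j(s,a)$. Substitute $q_j$ for $\mathcal T_{b_j}q_j$ on both sides of the return recursion, at a cost of at most $\sigma$ on each side. The greedy action has zero gap, and every other action has trace coefficient $\kappa$. Thus

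$$\big\|q_j-r-P\big((1-\kappa)v_j+\kappa\langle b_j,q_j\rangle\big)\big\|_\infty\le2\sigma.\tag{20}$$

Since $\langle b_j,q_j\rangle\le v_j$, backward induction gives $q_j\le q_*+2H\sigma$. The same upper bound holds for $Q_k$.

For the lower bound, note that $\frac1k\sum_{j\le k}v_j\ge V_k$. Lemma 3 with $g_j=q_j(s,\cdot)$ gives

$$\frac1k\sum_{j\le k}\langle b_j,q_j\rangle\ge V_k-(\ln A+3)\tau_k .$$

Averaging (20) therefore yields

$$Q_k\ge r+PV_k-\kappa(\ln A+3)\tau_k-2\sigma .$$

Backward induction completes the proof. ∎
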